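\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\allowdisplaybreaks

\begin{document}
\title[Efficient SGD and controllability]{Efficient Stochastic Gradient Descent and Controllability by Blockwise Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the learning rates alone can make the last iterate of stochastic gradient descent asymptotically efficient, like the Polyak--Ruppert average. The coordinates are divided into blocks, and each block has one nonnegative rate, chosen from past samples. The objective is smooth and strongly convex, the noise is nondegenerate with four moments, the dimension is fixed and the horizon $K$ is known. Call \emph{core} the largest subspace which is invariant under the Hessian at the minimum and under the block projections, and which meets each block in dimension zero or at least five. In the first part, we construct a single rule, with no knowledge of the problem, which is efficient whenever the Hessian acts as a scalar on each block of the core. In the second part, we show that otherwise no rule is efficient, among those whose rates and squared errors are $o(K^{-1/2})$ during the last half of the run. This restriction is removed for quadratic objectives with additive Gaussian noise. In particular, in any dimension, two learning rates are enough for almost every Hessian.
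\end{abstract}

\maketitle

\section{Introduction}

A large part of machine learning rests on one recursion, the stochastic gradient descent (SGD) of Robbins and Monro \cite{RM}. Its user acts on it through the learning rates. There may be one rate for all the parameters, one for each layer, or one for each coordinate. For control theory, these rates are the inputs of a stochastic system, and the first question about a system is what its inputs can achieve.

Statistics supplies the benchmark. Let $H$ be the Hessian of the objective at its minimum, and $\Sigma$ the covariance of the gradient noise there. With $K$ samples, the best possible error covariance, in the local minimax sense, is $H^{-1}\Sigma H^{-1}/K$ \cite{DR}. A method which attains it is called efficient. The recursion is efficient with the matrix gain $H^{-1}/k$ \cite{Chung,Fabian}, and this gain can be learned along the way \cite{Venter,LR,Wei}. Ruppert \cite{Ruppert}, and Polyak and Juditsky \cite{PJ}, found that one may keep a scalar rate if one returns the average of the iterates. Both remedies change the algorithm.

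The last iterate of the unchanged algorithm has been studied mostly for schedules fixed in advance. For least squares with a known horizon, step decay comes within a logarithmic factor of the benchmark \cite{GKKN}, and a schedule fitted to a skewed spectrum comes within a constant factor \cite{PYZ}. Recent works derive optimal schedules for power law spectra \cite{BM} and give exact worst case analyses \cite{GS,CR}. Li, Tai and E \cite{LTE} treated the rate as a control, in a one dimensional diffusion model. Our starting point is the formulation of Bensoussan, Li, Nguyen, Tran, Yam and Zhou \cite[Section 4.2]{BLNTYZ}. They regard the discrete recursion as a controlled Markov chain, allow the rate to depend on all past samples, and ask for a good terminal state without evaluating the objective. To our knowledge, it was not known whether such a controller can reach the benchmark when $H^{-1}$ is not one of its available gains.

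We answer this question for every division of the coordinates into blocks. We work with smooth strongly convex objectives and nondegenerate noise with four moments, in fixed dimension and with a known horizon. The answer is a condition of linear algebra on $H$ and the blocks, and it does not involve $\Sigma$. When it holds, one rule, the same for all problems, is efficient. When it fails, no rule is efficient, even with full knowledge of the problem, provided its rates and squared errors are $o(K^{-1/2})$ during the last half of the run. For general noise some proviso is necessary. For a quadratic objective with additive Gaussian noise, none is.

The condition has three notable cases. If every block has at least five coordinates, it says that $H^{-1}$ is already an available gain, so that feedback cannot replace averaging. If every coordinate has its own rate, it always holds. If one coordinate has its own rate and all the others share a second rate, it holds for almost every $H$, however large the dimension. The reason is that the noise can carry a block of at most four coordinates to a prescribed position in negligible time. That block then serves as an actuator for the others, through the off-diagonal part of $H$.

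Several of our tools come from elsewhere. We enlarge the set of controlled directions by saturation, as in geometric control \cite{JK,AS}. The averaging over angles in our Lyapunov function goes back to Khasminskii \cite{Kh}, and negative powers of a norm are standard test functions for controlled random walks, see \cite{PPS}. The auxiliary estimator in Section 5 is the least squares form of the Robbins--Monro recursion \cite{LR}.

Sections 2 and 3 contain the model and the main result. The first part of the proof, in Sections 4 and 5, finds directions which can be controlled and builds the efficient rule. The second part, in Section 6, shows that the condition is necessary, and ends with the linear quadratic case.

\section{Stochastic gradient descent as a control problem}

\subsection{Mathematical model}

Let $f(x)=\E f(x,Z)$ on $\R^d$. We write $g(x,Z)=D_xf(x,Z)$ and suppose that $\E g(x,Z)=Df(x)$. The coordinates are divided into blocks, $\R^d=B_1\oplus\dots\oplus B_\ell$, with dimensions $d_j$ and orthogonal projections $P_j$. Given a point $X_0$ and independent copies $Z_0,Z_1,\dots$ of $Z$, the state equation is
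\begin{equation}\label{sgd}
X_{k+1}=X_k-U_kg_k,\qquad g_k=g(X_k,Z_k),\qquad U_k=\sum_{j=1}^{\ell}\eta_k^jP_j .
\end{equation}
A \emph{rule} specifies, for each horizon $K$, rates $\eta_k^j\geq0$, $0\leq k<K$, which are measurable with respect to $\mathcal F_k=\sigma(Z_0,\dots,Z_{k-1})$. It is \emph{blind} if they are functions of $K,k,g_0,\dots,g_{k-1}$ only.

Let $x^*$ be the minimum point of $f$, and set
\[
H=D^2f(x^*),\qquad \xi=g(x^*,Z),\qquad \xi_k=g(x^*,Z_k),\qquad \Sigma=\E\,\xi\xi^\top .
\]
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the norm of $L^p(\PP)$. We assume that $f$ is $C^2$ and that, for some $L\geq1$ and all $x$,
\begin{gather}
L^{-1}I\leq D^2f(x)\leq LI,\quad \|D^2f(x)-H\|\leq L|x-x^*|,\quad |X_0-x^*|\leq L,\label{A1}\\
\Sigma\geq L^{-1}I,\quad \|\xi\|_4\leq L,\quad \|g(x,Z)-\xi\|_4\leq L|x-x^*|.\label{A2}
\end{gather}
The class of these problems is denoted by $\mathcal P(L)$.

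\subsection{Efficiency}

Define
\begin{equation}\label{rem}
\mathcal R_K=\sqrt K(X_K-x^*)+\frac1{\sqrt K}H^{-1}\sum_{k<K}\xi_k .
\end{equation}
A rule is \emph{efficient} for a given problem if $\mathcal R_K\to0$ in probability. This is the expansion satisfied by the Polyak--Ruppert average. A rule is \emph{tame} for the problem if
\begin{equation}\label{tame}
\sqrt K\max_{K/2\leq k<K}\big(\|U_k\|+|X_k-x^*|^2\big)\to0\quad\text{in probability}.
\end{equation}
These orders of magnitude correspond to the classical rates $k^{-\beta}$ with $\beta>1/2$.

\section{Efficiency results}

\subsection{Setting of the problem}

We call a subspace $V\subset\R^d$ \emph{invariant} if $HV\subset V$ and $P_jV\subset V$ for all $j$. Then $V=\bigoplus_jV_j$ with $V_j=V\cap B_j$, and $V^\perp$ is invariant too. Consider the invariant subspaces such that
\begin{equation}\label{thick}
\text{for each }j,\qquad V_j=\{0\}\quad\text{or}\quad\dim V_j\geq5 .
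\end{equation}
The sum of two such subspaces is again one, so there is a largest. We call it the \emph{core} of $H$. Our condition on the core $V$ is that there exist numbers $\lambda_j>0$ with
\begin{equation}\label{C}
Hv=\lambda_jv\qquad\text{for all }v\in V_j,\quad j=1,\dots,\ell.\tag{C}
\end{equation}
It holds in particular when the core is $\{0\}$.

\subsection{Preliminaries}

In the proofs we place the origin at $x^*$ and set
\[
Y_k=\sqrt KX_k,\qquad \zeta_k=g_k-Df(X_k),\qquad \E_k=\E(\,\cdot\,|\mathcal F_k).
\]
The letters $c,C$ denote positive constants which do not depend on $K$. By \eqref{A1} and \eqref{A2},
\begin{equation}\label{basic}
\begin{gathered}
|Df(x)|\leq L|x|,\qquad |Df(x)-Hx|\leq L|x|^2,\\
\E_k\big(|g_k|^4+|\zeta_k|^4\big)\leq C(1+|X_k|^4).
\end{gathered}
\end{equation}

\begin{lem}\label{mom}
With constants depending only on $L$ and $d$, the following hold.

\textup{(a)} If $U_k=\eta I$ with $\eta\leq c$, then $\E_k|X_{k+1}|^4\leq(1-\eta/L)|X_k|^4+C\eta^3$.

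\textup{(b)} If we start from $Y=y$ and make at most $K$ steps with $\|U_k\|\leq\bar u/K$, where $\bar u\geq1$, then $\E\max_k|Y_k|^4\leq\exp(C\bar u^4)(1+|y|^4)$.
\end{lem}

\begin{proof}
Square the identity $|X_{k+1}|^2=|X_k|^2-2\eta X_k\cdot g_k+\eta^2|g_k|^2$. Since $x\cdot Df(x)\geq|x|^2/L$, we get
\[
\E_k|X_{k+1}|^4\leq(1-4\eta/L+C\eta^2)|X_k|^4+C\eta^2|X_k|^2+C\eta^4 .
\]
Young's inequality on the middle term gives (a). For (b), let $\mu_k=\E\max_{i\leq k}|Y_i|^4$. H\"older's inequality for the drift and Burkholder's inequality for the noise give $\mu_k\leq C|y|^4+C\bar u^4K^{-1}\sum_{i<k}(1+\mu_i)$. We conclude by Gronwall's lemma.
\end{proof}

\subsection{Main Result}

\begin{thm}\label{main}
Fix the dimension and the blocks.

\textup{(i)} There is one blind rule with the following property. For every problem which satisfies \eqref{A1} and \eqref{A2} for some $L$, and whose Hessian satisfies \eqref{C}, the rule is tame and $\E|\mathcal R_K|^2\to0$. In particular $\sqrt K(X_K-x^*)$ converges in law to $N(0,H^{-1}\Sigma H^{-1})$, and
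\begin{equation}\label{risk}
K\,\E\big(f(X_K)-f(x^*)\big)\to\tfrac12\tr(H^{-1}\Sigma).
\end{equation}
\textup{(ii)} If a problem satisfies \eqref{A1} and \eqref{A2} but not \eqref{C}, then no tame rule, blind or not, is efficient for it.
\end{thm}

Part (i) is proved in Sections 4 and 5, and part (ii) in Section 6.

\begin{cor}\label{cases}
Assume \eqref{A1} and \eqref{A2}.

\textup{(a)} If all $d_j\geq5$, a tame efficient rule exists if and only if $H=\sum_j\lambda_jP_j$.

\textup{(b)} If $d_1\leq4$ and no eigenvector of $H$ is orthogonal to $B_1$, a tame efficient rule exists.

\textup{(c)} A tame efficient rule exists for every $H$ if and only if $\max_jd_j\leq4$. It exists for Lebesgue almost every $H$ if and only if $\min_jd_j\leq4$.
\end{cor}

\begin{proof}
In (a) the core is $\R^d$. In (b) the core is orthogonal to $B_1$ and is spanned by eigenvectors of $H$, so it is $\{0\}$. If all $d_j\leq4$, the core is always $\{0\}$. If some $d_j\geq5$, a diagonal $H$ with distinct entries violates \eqref{C}. Next, fix a coordinate vector $v\in B_1$. The polynomial $\det(v,Hv,\dots,H^{d-1}v)$ in the entries of $H$ is not identically zero, as a tridiagonal matrix shows. Where it does not vanish, no eigenvector is orthogonal to $v$. Together with (a) and (b), this gives the last assertion.
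\end{proof}

The hypothesis on eigenvectors in (b) is the controllability test of Hautus \cite{Hautus} for the pair $(H,P_1)$.

\begin{rem}
Part (i) is an existence result, and we do not propose its rule for practical use. The rule computes an efficient estimator on the side and drives the iterate to it, with very large constants. Its rates are not monotone and may vanish. We do not treat an unknown horizon, momentum, or rates which depend on the current sample $Z_k$.
\end{rem}

\section{Controllability approach}

\subsection{General concepts}\label{concepts}

We fix $L$ and a positive definite matrix $H_0$, the nominal Hessian. For the moment, both are known to the controller, and constants may depend on them. Invariance and the core refer to $H_0$.

A statement holds \emph{eventually} if there are $K_0$ and $\delta>0$ such that it holds for all $K\geq K_0$ and all problems in $\mathcal P(L)$ with $\|H-H_0\|<\delta$. We write $o(1)$ for a quantity which, all other parameters being fixed, is eventually smaller in norm than any given positive number. Thus, uniformly for bounded $y$,
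\begin{equation}\label{lin}
\sqrt K\,Df(y/\sqrt K)=H_0y+o(1).
\end{equation}

A \emph{manoeuvre} of duration $\epsilon$ receives a vector $w$ and acts for at most $\epsilon K$ steps. Its rates are Borel functions of $K$, $w$ and the gradients observed since its start. They satisfy $\|U_k\|\leq\bar u/K$, with $\bar u$ independent of $K$ and $w$. We denote by $y$ and $Y'$ the values of $Y$ at its start and at its end. The controller does not know $y$, but it knows the displacement $Y_k-y$.

A subspace $W$ is \emph{steerable} if, for all $0<\epsilon<1<\Lambda$, there is a manoeuvre of duration $\epsilon$ such that eventually
\begin{equation}\label{steer}
\PP\big(|Y'-y-w|>\epsilon\big)\leq\epsilon\qquad\text{for all }|y|\leq\Lambda,\ w\in W,\ |w|\leq\Lambda .
\end{equation}
We then speak of a translation by $w$. The subspace $\{0\}$ is steerable. Performing two translations in succession, we see that a sum of steerable subspaces is steerable.

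\subsection{Steering by the drift}

\begin{lem}\label{drift}
If $W$ is steerable, so is $P_jH_0W$, for each $j$.
\end{lem}

\begin{proof}
Fix $\epsilon$ and $\Lambda$. Constants may depend on them, but not on the small parameter $s>0$. Given $v\in P_jH_0W$ with $|v|\leq\Lambda$, choose $w\in W$, linearly in $v$, with $P_jH_0w=v$. We translate by $-w/s$. We then move the block $B_j$ alone, for $n=\lfloor\epsilon K/3\rfloor$ steps, with the rate $s/n$. Finally we translate by $w/s$.

Suppose that the first translation ends at $y_1$, with $|y_1-y+w/s|\leq\epsilon/4$. Then $|y_1|\leq C/s$. In the second phase, Lemma \ref{mom}(b) and \eqref{basic} give $\E|\zeta_k|^2\leq C$ eventually. So the accumulated noise in $Y$ has $L^2$ norm at most $C\sqrt K(s/n)\sqrt n\leq Cs$. The quantity $m=\max_k\|Y_k-y_1\|_2$ satisfies $m\leq sL(|y_1|+m)+Cs$, whence $m\leq C$. Since $Df$ is Lipschitz, the end point $y_2$ of this phase satisfies, by \eqref{lin},
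\[
\|y_2-y_1+sP_jH_0y_1\|_2\leq sLm+Cs+o(1).
\]
Moreover $|sP_jH_0y_1+v|\leq Cs$. Hence $\|y_2-y_1-v\|_2\leq Cs$ eventually. Choose $s$ so small that $\PP(|y_2-y_1-v|>\epsilon/4)\leq\epsilon/4$. Then take both translations with the parameters $\epsilon/4$ and $C/s$ in \eqref{steer}. The result is a translation by $v$.
\end{proof}

\subsection{Steering by the noise}

We first explain informally the role of the number four. With a large rate, a block of dimension $p\geq3$ moves like a fast Brownian motion. From a distance $r$, it hits a given ball with probability of order $r^{2-p}$. After a miss, the drift brings it back to the distance $r$ in about $K/r^2$ steps. The total cost is $Kr^{p-4}$, which is small for large $r$ when $p<4$. For $p=4$ we must use a small inward drift, accumulated over many scales.

\begin{lem}\label{noise}
Let $W$ be steerable and invariant. If $F=W^\perp\cap B_j$ has dimension $p$, with $1\leq p\leq4$, then $F$ is steerable.
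\end{lem}

\begin{proof}
\emph{Step 1: reduction.} Fix $\epsilon$ and $\Lambda$, and let $w\in F$. Let $\pi_F$ be the orthogonal projection on $F$, and $z_k=\pi_F(Y_k-y)-w$. It suffices to find a manoeuvre of duration $\epsilon$ which moves only $B_j$ and ends with $|z|\leq\epsilon$, with probability at least $1-\epsilon$. Indeed, the rest of the displacement lies in $W\cap B_j$. It is known to the controller, and it is bounded in $L^4$ by Lemma \ref{mom}(b). A translation in $W$ therefore cancels it, with any desired accuracy, duration and probability.

Let $G$ and $\sigma^2$ be the compressions of $H_0$ and $\Sigma$ to $F$, with $\sigma$ positive definite. Since $\pi_FH_0W=\{0\}$, we have $\pi_FH_0Y_k=Gz_k+b$, where $b=\pi_FH_0(y+w)$ is bounded. Use the rate $u/K$ on $B_j$. By Taylor's formula, \eqref{A2} and \eqref{lin}, for $\Phi$ with bounded second and third derivatives,
\begin{equation}\label{gen}
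\begin{gathered}
K\big(\E_k\Phi(z_{k+1})-\Phi(z_k)\big)=\mathcal A\Phi(z_k)+o(1),\\
\mathcal A\Phi=-u(Gz+b)\cdot D\Phi+\tfrac12u^2\tr(\sigma^2D^2\Phi),
\end{gathered}
\end{equation}
uniformly while $u$ and $Y_k$ stay bounded.

\emph{Step 2: the feedback.} Let $\theta$ be large, $R=\exp(\theta^2)$ and $u_0=R^2\theta^{-4}$. There are two modes. In the search mode we take $u=\theta|z|^2$, and we pass to the return mode as soon as $|z|>R$. In the return mode we take $u=u_0$, and we pass to the search mode as soon as $|z|\leq R/\theta$. We begin in the search mode. We stop when $|z|\leq\epsilon$, or after $\lfloor\epsilon K\rfloor$ steps. Thus $u\leq\theta R^2$, and the feedback does not use $\Sigma$ or $b$. Below, constants may depend on $\epsilon$ and $\Lambda$, but not on $\theta$ or on the problem in $\mathcal P(L)$.

\emph{Step 3: a Lyapunov function.} Write $\sigma^{-1}z=r\omega$, with $r>0$ and $|\omega|=1$, and set
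\[
\beta(\omega)=\frac{\omega\cdot\sigma^{-1}G\sigma\omega}{|\sigma\omega|^2}.
\]
Let $M$ be the mean of $\omega\omega^\top/|\sigma\omega|^2$ over the unit sphere of $F$. By reflection symmetry, $M$ is diagonal in an eigenbasis of $\sigma$, so it commutes with $\sigma$. Hence the mean of $\beta$ is $a=\tr(GM)$, and $c\leq a\leq C$. Let $\chi$ be the solution of mean zero of $\Delta_\omega\chi=4(a-\beta)$ on the sphere. It is smooth, with uniformly bounded $C^3$ norm. For $p=1$, $\beta$ is constant and $\chi=0$. With $\nu=a/\theta$, define
\[
\Psi(z)=r^{\nu-2}\big(1+\chi(\omega)/\theta\big)+r^{\nu-3},\qquad |z|\geq\epsilon/2 .
\]
Extend $\Psi$ smoothly to $|z|<\epsilon/2$, with values in $[c,C]$ and uniformly bounded $C^3$ norm.

Consider the search mode, where $\epsilon<|z|\leq R$ and $u=\theta r^2|\sigma\omega|^2$. The operator $\tr(\sigma^2D^2)$ is the Laplacian in the variable $r\omega$. Therefore
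\begin{align*}
\tr(\sigma^2D^2\Psi)&=r^{\nu-4}\Big[(2-\nu)(4-p-\nu)\Big(1+\frac\chi\theta\Big)+\frac{4(a-\beta)}\theta\Big]\\
&\qquad+(3-\nu)(5-p-\nu)r^{\nu-5}\\
&\geq r^{\nu-4}\Big[\frac{2a-4\beta}\theta-\frac C{\theta^2}\Big]+r^{\nu-5},
\end{align*}
where we have used $p\leq4$. Since $r\geq c$, we also have
\[
-\frac2u(Gz+b)\cdot D\Psi\geq r^{\nu-4}\Big[\frac{4\beta}\theta-\frac C{\theta^2}\Big]-\frac C\theta r^{\nu-5}.
\]
Adding these inequalities, we obtain, for large $\theta$,
\begin{equation}\label{Psi}
\mathcal A\Psi\geq\frac{a}{2\theta}u^2r^{\nu-4}\geq c\theta|z|^\nu\qquad\text{in the search mode}.
\end{equation}

Next let $\Phi(z)=-\theta|z|^2/u_0^2$. In the return mode $|z|^2>\theta^2u_0$, so $\mathcal A|z|^2\leq-cu_0|z|^2+Cu_0^2\leq-u_0^2$ and $\mathcal A\Phi\geq\theta$. In the search mode $\mathcal A|z|^2\leq Cu^2$, so
\[
\mathcal A\Phi\geq-C\theta^{11}(|z|/R)^4\geq-C\theta^{11}e^{-a\theta}|z|^\nu .
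\]
This is negligible in comparison with \eqref{Psi}. Moreover $|z|^\nu\geq\epsilon^\nu\geq1/2$.

\emph{Step 4: the hitting time.} Put $\Psi_0=\theta R^{\nu-2}$. For large $\theta$, we have $\Psi\leq\Psi_0$ on $\{|z|>R\}$ and $\Psi\geq\Psi_0$ on $\{|z|\leq R/\theta\}$. Define $\Xi_k=\Phi(z_k)+\Psi(z_k)$ in the search mode, and $\Xi_k=\Phi(z_k)+\Psi_0$ in the return mode. A change of mode can only increase $\Xi$. Also $\Xi\leq C$, and initially $\Xi\geq-1$.

Let $T$ be the number of steps until the manoeuvre stops or $|Y_k|$ exceeds a level $\Lambda_1$. By \eqref{gen} and Step 3, eventually $\E_k\Xi_{k+1}\geq\Xi_k+c\theta/K$ before $T$, with $c$ independent of $\Lambda_1$. Optional stopping gives $\E T\leq CK/\theta$. Choose $\theta$ so that $\PP(T=\lfloor\epsilon K\rfloor)\leq\epsilon/2$. Then choose $\Lambda_1$, by Lemma \ref{mom}(b), so that it is exceeded with probability at most $\epsilon/2$. Outside these two events, the manoeuvre ends with $|z|\leq\epsilon$.
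\end{proof}

\subsection{Saturation}

\begin{prop}\label{sat}
The orthogonal complement of the core of $H_0$ is steerable.
\end{prop}

\begin{proof}
Let $W$ be the largest steerable subspace. By Lemma \ref{drift}, $P_jH_0W\subset W$ for all $j$. Summing over $j$ gives $H_0W\subset W$, hence $H_0W=W$, and then $P_jW\subset W$. So $W$ and $W^\perp$ are invariant. By Lemma \ref{noise} and maximality, $W^\perp$ satisfies \eqref{thick}. It is therefore contained in the core.
\end{proof}

\section{Algorithm}

We now prove Theorem \ref{main}(i). The rule estimates $H$ in a pilot run, and then follows a plan designed for a nearby nominal Hessian. Only large $K$ matter. We set
\[
\bar\eta=K^{-2/3},\qquad N=\lceil K^{5/6}\rceil,\qquad \tilde\eta=(\log K)^3/K,\qquad k_0=\lfloor K/\log K\rfloor .
\]

\subsection{The pilot run}

We take $U_k=\bar\eta I$ for $k<2N$, and $U_k=\tilde\eta I$ for $2N\leq k<k_0$. Lemma \ref{mom}(a) gives
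\begin{equation}\label{pilotmom}
\E|X_k|^4\leq C\bar\eta^2\quad(N\leq k\leq2N),\qquad \E|X_{k_0}|^4\leq C\tilde\eta^2 .
\end{equation}
Let $\langle\cdot\rangle$ denote the average over $N\leq k<2N$, and $\cov(g,X)=\langle gX^\top\rangle-\langle g\rangle\langle X\rangle^\top$. Define $\widehat H=\cov(g,X)\cov(X,X)^{-1}$, or $\widehat H=0$ if the inverse does not exist. This matrix does not depend on the choice of origin, so it is a function of the observed gradients.

\begin{lem}\label{pilot}
The event $\Omega_K=\{\|\widehat H-H\|\leq K^{-1/24}\}$ has probability at least $1-CK^{-1/24}$.
\end{lem}

\begin{proof}
Let $\rho_k=g_k-HX_k=\zeta_k+(Df(X_k)-HX_k)$. By orthogonality of martingale increments, \eqref{basic} and \eqref{pilotmom},
\[
\E\|\langle\rho X^\top\rangle\|\leq C\big(\sqrt{\bar\eta/N}+\bar\eta^{3/2}\big)\leq C\bar\eta K^{-1/12},\qquad \E|\langle\rho\rangle|^2\leq C/N .
\]
Since $\langle g\rangle=(X_N-X_{2N})/(N\bar\eta)$, we also have $\E|\langle X\rangle|^2\leq C/N\leq C\bar\eta K^{-1/6}$. Summing the increments of $X_kX_k^\top$ gives
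\[
\langle gX^\top+Xg^\top\rangle=\bar\eta\langle gg^\top\rangle+\frac{X_NX_N^\top-X_{2N}X_{2N}^\top}{N\bar\eta},
\]
and $\E\|\langle gg^\top\rangle-\Sigma\|\leq C(N^{-1/2}+\bar\eta^{1/2})$. Let $\Gamma$ be the solution of $H\Gamma+\Gamma H=\Sigma$, which is unique and positive definite. Substituting $g=HX+\rho$, we obtain
\[
\E\|\bar\eta^{-1}\cov(X,X)-\Gamma\|+\E\|\bar\eta^{-1}\cov(\rho,X)\|\leq CK^{-1/12}.
\]
As $\widehat H-H=\cov(\rho,X)\cov(X,X)^{-1}$, Markov's inequality gives the result.
\end{proof}

\subsection{Plans}

We return to the setting of Section \ref{concepts}, with a matrix $H_0$ which satisfies \eqref{C}. Let $V$ be its core and $J=\sum_j\lambda_j^{-1}P_j$. The symmetric matrix $J-H_0^{-1}$ vanishes on $V$, so its range lies in $V^\perp$.

By \emph{cooling} we mean the use of the gains $(3L/t)I$ for $t=t_0,t_0+1,\dots$, where $t_0=3L/\tilde\eta$. By Lemma \ref{mom}(a) and the inequality $(t-2)/t^3\leq(t+1)^{-2}$, a bound $\E|X|^4\leq C'/t^2$ propagates as soon as $C'$ is large enough. Hence $m$ steps of cooling from a point $x$ give
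\begin{equation}\label{cool}
\E|X|^4\leq C\big(1+|x|^4/\tilde\eta^2\big)/m^2 .
\end{equation}

Take $0<\epsilon<\tau<1/4$, and put $k_1=\lfloor\tau K\rfloor$, $k_2=K-2k_1$, $k_3=K-k_1$. A \emph{plan} consists of four phases.
\begin{enumerate}
\item On $[k_0,k_1)$ we cool.
\item On $[k_1,k_2)$ we take $U_k=J/(k+1)$. We then compute
\[
\hat x=X_{k_2}+\frac1{k_2}(J-H_0^{-1})\sum_{k_1\leq k<k_2}g_k,\qquad w=\sqrt K(\hat x-X_{k_2})\in V^\perp .
\]
\item On $[k_2,k_3)$, if $|w|\leq1/\epsilon$, we translate by $w$, using Proposition \ref{sat} with the parameters $\epsilon$ and $\Lambda=1/\epsilon$. All other rates in this phase are zero.
\item On $[k_3,K)$ the rates are zero if $\sqrt K|X_{k_3}-\hat x|\leq\epsilon$. Otherwise we declare a \emph{failure} and cool again.
\end{enumerate}
In phases (2) and (3) we have $\|U_k\|\leq\bar u/K$, for a constant $\bar u$ attached to the plan. Let $\mathcal R_K'$ be defined as in \eqref{rem}, with the sum restricted to $k\geq k_0$. Let $\gamma=1+|X_{k_0}|^4/\tilde\eta^2$.

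\begin{prop}\label{plan}
One can choose $\tau$ and $\epsilon$ so that eventually, whatever the value of $X_{k_0}$,
\begin{equation}\label{guar}
\E_{k_0}|\mathcal R_K'|^2\leq\gamma/L,\qquad \PP(\textup{failure}\,|\,\mathcal F_{k_0})\leq\gamma/L .
\end{equation}
\end{prop}

\begin{proof}
All expectations are conditional on $\mathcal F_{k_0}$. The constants $C$ do not depend on $\tau$ or $\epsilon$, and the constants $C_\tau$ do not depend on $\epsilon$. By \eqref{cool} and Lemma \ref{mom}(b),
\begin{equation}\label{planmom}
\E|Y_{k_1}|^4\leq C\gamma/\tau^2,\qquad \E\max_{k_1\leq k\leq k_2}|Y_k|^4\leq C_\tau\gamma .
\end{equation}
In phase (2) we have $(k+1)X_{k+1}=kX_k+X_k-Jg_k$. Summing over this phase, we find
\begin{equation}\label{xhat}
k_2\hat x=k_1X_{k_1}-H_0^{-1}\sum_k\xi_k-H_0^{-1}\sum_k\big(g_k-\xi_k-H_0X_k\big).
\end{equation}
In the last sum, the $k$-th term has conditional mean at most $\|H-H_0\||X_k|+L|X_k|^2$ in norm, and conditional variance at most $C|X_k|^2$. By \eqref{planmom}, the second moment of this sum is $o(1)K\gamma$. Next, $\E|k_1Y_{k_1}/k_2|^2\leq C\tau\gamma$. Finally, at most $3\tau K$ of the $\xi_k$ are omitted in \eqref{xhat}, and $K/k_2-1\leq4\tau$. Therefore
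\begin{equation}\label{est}
\E\Big|\sqrt K\hat x+\frac1{\sqrt K}H^{-1}\sum_{k_0\leq k<K}\xi_k\Big|^2\leq(C\tau+o(1))\gamma .
\end{equation}

By \eqref{xhat}, \eqref{planmom} and \eqref{A2}, we also have $\E|\sqrt K\hat x|^4\leq C_\tau\gamma$. Markov's inequality for $|Y_{k_2}|$ and $|w|$, together with \eqref{steer}, gives
\[
\PP(\text{failure})\leq\epsilon+C_\tau\epsilon^4\gamma\leq C_\tau\epsilon\gamma .
\]
By Lemma \ref{mom}(b), $\E|Y_{k_3}|^4/\gamma$ is bounded uniformly in $K$. Since $K\tilde\eta\to\infty$, we get $\E|X_{k_3}|^4/\tilde\eta^2=o(1)\gamma$. So \eqref{cool} gives $\E(|Y_K|^4\,1_{\text{failure}})\leq C_\tau\gamma$ eventually. By the Cauchy--Schwarz inequality,
\[
K\,\E|X_K-\hat x|^2\leq\epsilon^2+C_\tau\sqrt\epsilon\,\gamma .
\]
In view of \eqref{est}, it remains to choose first $\tau$ and then $\epsilon$ small enough.
\end{proof}

\subsection{Choice of the plan}

For each integer $n\geq1$ and each $H_0$ satisfying \eqref{C}, Proposition \ref{plan} with $L=n$ provides a plan, a radius $\delta$ and a threshold $K_0$. We enlarge $K_0$ so that the plan is well defined and $\bar u\leq\log\log K$ for $K\geq K_0$. For each $n$, by the Lindel\"of property, countably many of these open balls cover the set of positive definite matrices satisfying \eqref{C}. Denote their centres, radii and thresholds by $H_{n,i}$, $\delta_{n,i}$ and $K_{n,i}$. This list depends only on the blocks.

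After the pilot run, call a pair $(n,i)$ available if
\[
n\leq K,\qquad K_{n,i}\leq K,\qquad \|\widehat H-H_{n,i}\|+K^{-1/24}<\delta_{n,i}.
\]
The rule follows the plan of the available pair with the largest $n$, and then the least $i$. If no pair is available, all remaining rates are zero. This rule is blind.

\begin{proof}[Proof of Theorem \ref{main}\textup{(i)}]
Fix a problem in $\mathcal P(L)$ whose Hessian satisfies \eqref{C}. For each $n$, $H$ lies in one of the chosen balls, and the corresponding pair is available on $\Omega_K$ for all large $K$. So there are numbers $n_K\to\infty$ such that, on $\Omega_K$, the selected $n$ is at least $n_K$. On $\Omega_K$ the selected pair also satisfies $\|H-H_{n,i}\|<\delta_{n,i}$. Once $n_K\geq L$, the problem belongs to $\mathcal P(n)$, and \eqref{guar} applies with $n$ in place of $L$. Since $\E\gamma\leq C$ by \eqref{pilotmom},
\[
\E\big(|\mathcal R_K'|^2\,1_{\Omega_K}\big)+\PP(\text{failure},\,\Omega_K)\leq C/n_K .
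\]

We also need a crude bound, valid whichever plan is selected. Cooling uses scalar rates not larger than $\tilde\eta$, so by Lemma \ref{mom}(a) it adds at most $C\tilde\eta^2$ to $\E|X|^4$. Phases (2) and (3) fall under Lemma \ref{mom}(b), with $\bar u=\log\log K$. Hence, for every $\alpha>0$,
\[
\E\max_{k_1\leq k\leq k_3}|Y_k|^4+\E|Y_K|^4\leq C_\alpha K^\alpha .
\]
With Lemma \ref{pilot} and the Cauchy--Schwarz inequality, this gives $\E(|\mathcal R_K'|^2\,1_{\Omega_K^c})\to0$. As $k_0/K\to0$, we conclude that $\E|\mathcal R_K|^2\to0$. The crude bound also gives \eqref{tame}, because $k_1<K/2$ and the probability of failure tends to zero.

The convergence in law follows from the central limit theorem. Finally, $|Y_K|^2$ is uniformly integrable, and by \eqref{A1}
\[
\big|K(f(X_K)-f(x^*))-\tfrac12Y_K\cdot HY_K\big|\leq L|Y_K|^2\min(|X_K|,1).
\]
This proves \eqref{risk}.
\end{proof}

\section{Necessity of the condition}

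In this section the problem is fixed, and \eqref{C} fails. Let $V$ be the core and $\pi$ the orthogonal projection on $V$. It commutes with $H$ and with the $P_j$. We keep only the indices $j$ with $V_j\neq\{0\}$, and we still write $H,\Sigma,P_j$ for the compressions to $V$. Define
\[
M_k=\frac1{\sqrt K}H^{-1}\sum_{i<k}\pi\xi_i,\qquad e_k=\pi Y_k+M_k .
\]
Then $e_K=\pi\mathcal R_K$ and $\E|M_k|^4\leq C$. At a given step, put $u_j=K\eta_k^j$, $u=(u_j)$ and $\mathbf u=\sum_ju_jP_j$. We have
\begin{equation}\label{incr}
\Delta:=e_{k+1}-e_k=\frac1{\sqrt K}\big[(H^{-1}-\mathbf u)\pi\xi_k-\mathbf u\,\pi(g_k-\xi_k)\big].
\end{equation}
Set $A(u)=(H^{-1}-\mathbf u)\Sigma(H^{-1}-\mathbf u)$. Since \eqref{C} fails, $A(u)\neq0$ for every $u$. The controller thus cannot switch off the noise in $e_k$. We show that it cannot profit from the noise either.

\subsection{A test function}

Let $\Sigma_j$ be the compression of $\Sigma$ to $V_j$, and $S=\bigoplus_j\Sigma_j^{-1}$. For $e,h\in V$, define
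\[
\psi(e)=\frac1{1+e\cdot Se},\qquad \phi=1-\psi,\qquad
\mathcal L_{u,h}\psi=-\mathbf uh\cdot D\psi+\tfrac12\tr\big(A(u)D^2\psi\big).
\]
The function $\phi(e)$ is comparable to $\min(|e|^2,1)$.

\begin{lem}\label{test}
For all $e$, $h$ and $u$,
\begin{equation}\label{key}
\mathcal L_{u,h}\psi\leq-c(1+|u|)^2\psi^2+C(1+|h|^2)\psi\phi .
\end{equation}
\end{lem}

\begin{proof}
A direct computation gives
\[
\psi^{-2}\mathcal L_{u,h}\psi=2\mathbf uh\cdot Se+Q(A(u)),\qquad Q(A)=-\tr(SA)+4\psi\,Se\cdot ASe .
\]
We have $\tr(S\mathbf u\Sigma\mathbf u)=\sum_ju_j^2\dim V_j\geq5|u|^2$. By the triangle inequality in $L^2(\PP)$,
\begin{align*}
Se\cdot\mathbf u\Sigma\mathbf uSe&=\Big\|\sum_ju_j\,\Sigma_j^{-1}P_je\cdot\xi\Big\|_2^2\\
&\leq\Big(\sum_j|u_j|\big(P_je\cdot\Sigma_j^{-1}P_je\big)^{1/2}\Big)^2\leq|u|^2\,e\cdot Se .
\end{align*}
Thus $Q(\mathbf u\Sigma\mathbf u)\leq-|u|^2$, whatever the correlations between the blocks. Since $A(u)=\mathbf u\Sigma\mathbf u+O(1+|u|)$, we get $Q(A(u))\leq-\frac12(1+|u|)^2$ outside a compact set of values of $u$. On that compact set, $\tr(SA(u))\geq c$ because $A(u)\neq0$, and the second term of $Q$ is at most $C|e|^2$. In all cases,
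\[
Q(A(u))\leq-2c(1+|u|)^2+C|e|^2 .
\]
Finally $2\mathbf uh\cdot Se\leq c|u|^2+C|h|^2|e|^2$, and $\psi|e|^2\leq C\phi$.
\end{proof}

\subsection{Tame rules}

\begin{proof}[Proof of Theorem \ref{main}\textup{(ii)}]
For a sequence $\delta_K\to0$, let $T$ be the first $k\geq K/2$ such that $\|U_k\|+|X_k|^2>\delta_KK^{-1/2}$, with $T=K$ if there is none. By \eqref{tame}, we can choose $\delta_K$ so that $\PP(T<K)\to0$.

Let $K/2\leq k<T$, $h=\sqrt K\pi Df(X_k)$ and $\kappa=(1+|u|)^2/K$. Then $\kappa$ and $|X_k|$ tend to zero uniformly, and $|h|\leq C(1+|e_k|+|M_k|)$ by \eqref{basic}. From \eqref{incr} and \eqref{A2},
\[
\E_k\Delta=-\mathbf uh/K,\qquad \E_k\Delta\Delta^\top=A(u)/K+O(\kappa|X_k|),\qquad \E_k|\Delta|^4\leq C\kappa^2 .
\]
Put $r=(1+|e|^2)^{1/2}$, so that $|D^i\psi(e)|\leq Cr^{-2-i}$ for $i\leq3$. The remainder in the second order Taylor expansion of $\psi$ at $e$ is at most $Cr^{-5}|\Delta|^3$ if $|\Delta|\leq r/2$, and at most $Cr^{-4}|\Delta|^4$ otherwise. Since $r^{-4}\leq C\psi^2$, it follows that
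\[
K\big(\E_k\psi(e_{k+1})-\psi(e_k)\big)\leq\mathcal L_{u,h}\psi(e_k)+C\big(\sqrt\kappa+|X_k|\big)(1+|u|)^2\psi(e_k)^2 .
\]
For large $K$, the negative term of \eqref{key} absorbs the last term. Moreover $(1+|h|^2)\psi(e_k)\leq C(1+|M_k|^2)$ and $\psi^2\geq1-2\phi$. We arrive at
\begin{equation}\label{star}
K\big(\E_k\phi(e_{k+1})-\phi(e_k)\big)\geq c-C(1+|M_k|^2)\phi(e_k),\qquad K/2\leq k<T .
\end{equation}

Let $a_k=\E\phi(e_{k\wedge T})$. Use the Cauchy--Schwarz inequality, $\phi^2\leq\phi$ and $\PP(T<K)\leq1/2$. For some $c_1,C_1>0$, we obtain
\[
K(a_{k+1}-a_k)\geq2c_1-C_1\sqrt{a_k},\qquad K/2\leq k<K .
\]
So $a_k$ increases by at least $c_1/K$ whenever $a_k\leq(c_1/C_1)^2$, and it never decreases by more than $C_1/K$ in one step. Therefore
\begin{equation}\label{gap}
\E\phi(e_K)\geq\min\Big(\frac{c_1}3,\ \frac{c_1^2}{C_1^2}-\frac{C_1}K\Big)-\PP(T<K).
\end{equation}
Thus $\pi\mathcal R_K$ does not tend to zero in probability.
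\end{proof}

\begin{rem}
Tameness cannot simply be dropped. Take one block, any $d$ and $H$, and $g(x,Z)=Hx+Z$, with $Z$ uniform on the $2d$ signed coordinate vectors. Keep the rate zero until $k'=K-\lceil K^{0.9}\rceil$, and set $\hat x=-K^{-1}H^{-1}\sum_{k<k'}Z_k$. Then make up to $\lfloor\log K\rfloor$ trials. A trial begins with $\lceil K^{3/4}\rceil$ steps of rate $K^{-2/3}$, ending at a point $x$. If $|x-\hat x|\leq K^{-0.3}$, it continues with $d$ steps whose rates are $|x_i-\hat x_i|$, $i=1,\dots,d$. By Lemma \ref{mom}(a), with probability tending to one this inequality holds in every trial, and $|\hat x|\leq K^{-0.3}$. With probability at least $(2d)^{-d}$, the $d$ samples point in the right directions, and the iterate lands within $O(K^{-0.6})$ of $\hat x$. Stopping at the first such landing gives an efficient rule.
\end{rem}

\subsection{Linear Quadratic case}

We now take positive definite $H$ and $\Sigma$, and
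\begin{equation}\label{LQ}
f(x)=\tfrac12(x-x^*)\cdot H(x-x^*),\quad g(x,Z)=H(x-x^*)+Z,\quad Z\sim N(0,\Sigma).
\end{equation}
Here no restriction on the size of the rates or of the iterates is needed.

\begin{thm}\label{gauss}
Assume \eqref{LQ}, and suppose that \eqref{C} fails. There are $c>0$ and $K_0$, depending only on $H$, $\Sigma$ and the blocks, such that for $K\geq K_0$ the following hold.

\textup{(a)} For every $x^*$, every $X_0$ and every rule, $\E\min(|\mathcal R_K|^2,1)\geq c$.

\textup{(b)} If $x^*$ is drawn from $N(0,I)$, independently of the samples, then every blind rule, even one designed for $H$ and $\Sigma$, satisfies
\[
K\,\E\big(f(X_K)-f(x^*)\big)\geq\tfrac12\tr(H^{-1}\Sigma)+c .
\]
\end{thm}

\begin{proof}
(a) We work on $V$ as before. Let $T$ now be the first $k\geq K/2$ with $1+|M_k|^2>\sqrt K$, or $K$ if there is none. By Doob's inequality, $\PP(T<K)\to0$, uniformly in the rule. It suffices to prove \eqref{star} for all $u$, since \eqref{gap} then follows. Write $e=e_k$, $m=M_k$ and $\mathcal D=K(\E_k\psi(e_{k+1})-\psi(e))$. We must show that
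\begin{equation}\label{goal}
\mathcal D\leq-c+C(1+|m|^2)\phi(e).
\end{equation}
Given $\mathcal F_k$, the increment $\Delta$ is Gaussian, with mean $-\mathbf uh/K$ and covariance $A(u)/K$, where $h=H(e-m)$.

Suppose first that $u_j>K/(2\|H\|)$ for some $j$. Then $P_je_{k+1}$ has covariance at least $cKI$ on $V_j$. So $\E_k\psi(e_{k+1})\leq C\E_k|P_je_{k+1}|^{-2}\leq C/K$, and $\mathcal D\leq C-K\psi(e)$. This implies \eqref{goal}, as one sees by separating the cases $\psi(e)\geq1/2$ and $\psi(e)<1/2$.

Suppose next that $\|\mathbf uH\|\leq K/2$, which covers all other cases. With a standard Brownian motion $\mathsf w$ on $V$, set
\[
\bar e(t)=e-t\mathbf uh/K,\qquad e(t)=\bar e(t)+(A(u)/K)^{1/2}\mathsf w(t),\qquad 0\leq t\leq1 .
\]
It\^o's formula and \eqref{key} give, with $\kappa=(1+|u|)^2/K$,
\begin{equation}\label{ito}
\mathcal D\leq-cK\kappa\int_0^1\E\psi^2(e(t))\,dt+C(1+|h|^2)\int_0^1\E(\psi\phi)(e(t))\,dt .
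\end{equation}
By \eqref{key}, $\mathcal L_{u,0}\psi\leq C\psi$. Gronwall's lemma then gives $\E\psi(e(t))\leq C\psi(\bar e(t))$. Also $\bar e(t)-m=(I-t\mathbf uH/K)(e-m)$, so $|h|\leq C|\bar e(t)-m|$. The last term of \eqref{ito} is therefore at most $C(1+|m|^2)$. This proves \eqref{goal} when $|e|\geq1$.

When $|e|<1$, we have $1+|h|^2\leq C(1+|m|^2)\leq C\sqrt K$, and so $\E|e(t)-e|^2\leq Ct\kappa$. Hence $\E\psi^2(e(t))\geq c$ for $t\leq\min(1,1/\kappa)$. Likewise $\E\phi(e(t))\leq C\phi(e)+C\min(\kappa,1)$. Now \eqref{ito} yields
\[
\mathcal D\leq-(cK-C\sqrt K)\min(\kappa,1)+C(1+|m|^2)\phi(e).
\]
Since $K\kappa\geq1$, we obtain \eqref{goal} again.

(b) We return to $\R^d$, with its original origin. The variables $O_k=X_k-H^{-1}g_k=x^*-H^{-1}Z_k$ do not depend on the rule. For a blind rule, $X_K$ is a function of $O_0,\dots,O_{K-1}$, by induction. If $\bar O$ is their average, then $\mathcal R_K=\sqrt K(X_K-\bar O)$. Given the $O_k$, the point $x^*$ is Gaussian, with covariance $\Pi=(I+KH\Sigma^{-1}H)^{-1}$ and mean $\bar x=(I-\Pi)\bar O$. Consequently
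\[
\E\big(f(X_K)-f(x^*)\big)=\tfrac12\tr(H\Pi)+\tfrac12\E\,(X_K-\bar x)\cdot H(X_K-\bar x).
\]
We have $K\tr(H\Pi)\to\tr(H^{-1}\Sigma)$ and $\|\bar x-\bar O\|_2\leq C/K$. By (a), which is uniform in $x^*$, the last term is at least $c/K$ for large $K$.
\end{proof}

\end{document}
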